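# The Exact Number of Convex Conditions for Guaranteed Cost Control with Partially Measured Structured Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the convex conditions needed for guaranteed cost control (GCC) of discrete-time linear systems when the controller measures the full state and a linear function $Hw$ of the output of a structured uncertainty. A condition is a connected set of robustly stabilizing gains, fixed before the cost weights and the initial state are given. Performance is compared with the standard multiplier test, up to constant factors in uncertainty radius and cost. For non-repeated blocks with unrestricted input dimensions, the minimum number is exactly the number of vertices of the base polytope defined by the block ranks of $H$. For scalar uncertainties it is the number of column bases of $H$, so plants of order $s+1$ can require $\binom{s}{\lfloor s/2\rfloor}$ conditions. With repeated blocks, one condition suffices exactly when the multipliers leave $\ker H$ invariant, and a single sensor can rule out every finite number. For arbitrary algorithms, it is NP-hard to distinguish plants with an infinite certified stability margin from plants that no causal controller robustly stabilizes.

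## 1. Introduction

A guaranteed cost controller stabilizes an uncertain plant and certifies a quadratic bound on its cost (Xie and Soh 1993; Petersen, McFarlane and Rotea 1998). Under structured uncertainty, the certificate also contains multipliers. The joint search for gain and multipliers is a linear matrix inequality (LMI) in two classical cases: when only the state is measured, and when the state and the whole uncertainty output $w$ are measured (Packard et al. 1992; see also Balas, Lind and Packard 1996).

Massera, Terra and Wolf (2018) studied GCC with repeated full blocks and allowed $w$ to enter the measurement. For this case they gave a single dilated LMI, which is only sufficient. Their second example lies between the two classical cases, since it measures the state and one of two uncertainty outputs. We ask how far such a condition can be improved between these extremes.

Several obstructions to convex synthesis are known. Bilinear matrix inequalities are NP-hard (Toker and Özbay 1995), as is static output-feedback stabilization (Löfberg 2026; Ahmadi et al. 2026). Stabilizing decentralized gains can have exponentially many components (Feng and Lavaei 2020). In contrast, the full-order controllers satisfying an unstructured $H_\infty$ bound have at most two (Hu and Zheng 2022). Closest to our question, Lee (2026) gives an invariance criterion for the substitution $Y=KP$ to be convex. He also uses the topology of a solution set to decide whether one LMI can describe it. These results do not determine how many conditions are needed when one fails, or when constant losses are accepted.

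Here we answer both questions for plants with measured state and sensor output $Hw$. The input dimensions of the uncertainty blocks are treated as plant data.

1. For non-repeated blocks, we construct $\nu(H)$ LMIs that match the multiplier test up to a factor in radius that is independent of the plant. The number $\nu(H)$ is defined by ranks of submatrices of $H$.
2. No smaller number of connected sets of robustly stabilizing gains, chosen independently of the cost and initial state, achieves any finite factors. For scalar uncertainties, this remains true if the sets may depend on the cost.
3. Allowing repeated blocks, we characterize the sensors for which one condition suffices.
4. With $m\ge3$ sensors and scalar-output blocks, at most $\binom nm$ LMIs suffice in dimension $n$. Under the Strong Exponential Time Hypothesis, no algorithm achieves a finite factor in time $O(n^{m-\varepsilon})$.

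The lower bounds concern true robust stability and true worst-case cost. Better Lyapunov functions or multipliers therefore cannot avoid them.

Section 2 states the problem and Section 3 collects the tools. Section 4 contains the bounds, Section 5 gives examples, and Section 6 concludes. The complexity reduction is in the Appendix.

We write $|x|$ for the Euclidean norm and $|x|_P^2=x^TPx$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Also, $[s]=\{1,\dots,s\}$, and $x^+$ is the next value of $x$.

## 2. Problem statement

Consider the plant

$$
\begin{aligned}
x_{k+1}&=Ax_k+B^ww_k+B^uu_k, & z_k&=C_zx_k+D_z^ww_k+D_z^uu_k,\\
y_k&=(x_k,\,Hw_k), & w_k&=\Delta_kz_k,
\end{aligned}\tag{1}
$$

where $H\in\mathbb R^{m\times n_p}$ has rank $m\ge 1$. The uncertainty varies arbitrarily in time and has the form

$$
\Delta=\operatorname{diag}(I_{r_1}\otimes\Delta_1,\dots,I_{r_s}\otimes\Delta_s),\qquad \Delta_i\in\mathbb R^{p_i\times q_i},\quad\|\Delta_i\|\le1. \tag{2}
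$$

The *sensor pattern* consists of $H$ and the numbers $r_i,p_i$. All other data, including the $q_i$, belong to the plant. The blocks are *non-repeated* if every $r_i=1$.

A *static gain* $K=(K_x,K_w)$ gives $u=-K_xx-K_wHw$. More generally, a causal controller *has feed-through $K_w$* if

$$
u_k=\phi_k(y_0,\dots,y_{k-1},x_k)-K_wHw_k
$$

for arbitrary functions $\phi_k$. This includes linear time-invariant controllers of every order.

A controller is *robustly stabilizing* if the loop is well posed and $x_k\to0$ for every initial state and uncertainty sequence. Its worst-case cost is

$$
J(K,x_0)=\sup_{\Delta_0,\Delta_1,\dots}\ \sum_{k\ge0}|c_k|^2,\qquad c=C_cx+D_c^uu .
$$

For $\Lambda_i\in\mathbb R^{r_i\times r_i}$, put $\Lambda_p=\operatorname{diag}(\Lambda_i\otimes I_{p_i})$ and $\Lambda_q=\operatorname{diag}(\Lambda_i\otimes I_{q_i})$. We use the same convention for $\Upsilon_i=\Lambda_i^{-1}$.

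**Definition 2.1 (Multiplier test).** A static gain $K$ and a matrix $P\succ0$ *pass the test at radius $\rho\ge1$* if there are $\Lambda_i\succ0$ such that, in closed loop,

$$
|x^+|_P^2+|z|_{\Lambda_q}^2+|c|^2<|x|_P^2+\rho^{-2}|w|_{\Lambda_p}^2\qquad\text{for all }(x,w)\ne0. \tag{3}
$$

For $\rho=1$, this is the strict form of Theorem 4.4(iii) in Massera et al. (2018). Admissible uncertainties satisfy $|w|_{\Lambda_p}\le|z|_{\Lambda_q}$. Hence (3) implies well-posedness, robust stability and $J(K,x_0)\le x_0^TPx_0$. We do not use the converse, which fails in general for several real blocks (Packard and Doyle 1990).

**Definition 2.2 (Synthesis scheme).** A *scheme of size $N$* for a sensor pattern assigns to each plant $N$ sets of robustly stabilizing static gains, each connected or empty. The sets do not depend on the cost weights or on $x_0$.

The scheme has *finite conservatism* if there are constants $\gamma,\alpha\ge1$, depending only on the pattern, with the following property. For all plants, weights and initial states, if $(K,P)$ passes the test at radius $\gamma$, then one of the sets contains a gain $K'$ with $J(K',x_0)\le\alpha\,x_0^TPx_0$.

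**Remark 1.** A continuous image of a convex set is connected. Thus $N$ robust stability LMIs with continuous gain recovery form a scheme of size $N$, whatever their sizes and slack variables. Adding cost rows only selects gains within these sets. The conditions of Massera et al., read with strict inequalities, have this form with $N=1$.

**Definition 2.3 (Aligned pattern).** Let $\mathcal N=\ker H$. The pattern is *aligned* if $\mathcal N=\bigoplus_i(\mathbb R^{r_i}\otimes\mathcal N^i)$ for some subspaces $\mathcal N^i\subseteq\mathbb R^{p_i}$.

## 3. Preliminary results

This section presents the matrix and combinatorial facts behind the LMIs, followed by two tools for the lower bounds.

### 3.1 Shorted multipliers

For $\Upsilon\succ0$, let

$$
\Omega=H\Upsilon H^T,\qquad \Sigma=\Upsilon-\Upsilon H^T\Omega^{-1}H\Upsilon .
$$

The matrix $\Sigma$ is the shorted operator of Anderson and Trapp (1975).

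**Lemma 3.1.** *Let $\Pi^2=\Pi$ have range $\mathcal N$, and put $\tilde\Pi=\Upsilon^{-1/2}\Pi\Upsilon^{1/2}$. Then*

$$
\Sigma\preceq\Pi\Upsilon\Pi^T\preceq\|\tilde\Pi\|^2\,\Sigma .
$$

*Proof.* The matrix $O=\Upsilon^{-1/2}\Sigma\Upsilon^{-1/2}$ is the orthogonal projector onto the range of $\tilde\Pi$. Hence $\tilde\Pi O=O$ and $O\tilde\Pi=\tilde\Pi$, which give

$$
O=\tilde\Pi O\tilde\Pi^T\preceq\tilde\Pi\tilde\Pi^T=O\tilde\Pi\tilde\Pi^TO\preceq\|\tilde\Pi\|^2O.\qquad\square
$$

### 3.2 Rank profiles

In Sections 3.2 and 3.3 the blocks are non-repeated. Let $E_i$ embed block $i$ into $\mathbb R^{n_p}$. For $T\subseteq[s]$, let $W_T$ be the space of vectors supported on the blocks in $T$, and put

$$
\mathcal N_T=\mathcal N\cap W_T,\qquad f(T)=\dim HW_T=\dim W_T-\dim\mathcal N_T .
$$

For an ordering $\pi$ of $[s]$, write $\pi[l]=\{\pi(1),\dots,\pi(l)\}$. Its *profile* is the vector $v^\pi$ defined by

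$$
v^\pi_{\pi(l)}=f(\pi[l])-f(\pi[l-1]).
$$

Let $\nu(H)$ be the number of distinct profiles. By Edmonds (1970), the profiles are the vertices of the base polytope of $f$. The proofs do not need this interpretation.

If every $p_i=1$, the profiles are the indicator vectors of the column bases of $H$.

In general, $\nu(H)=1$ exactly when the pattern is aligned. Indeed, placing each block first shows that a unique profile must have $v_i=f(\{i\})$ for all $i$. Since the entries of a profile sum to $m$, the ranges of the $HE_i$ are then independent, which is alignment. The converse is immediate.

**Lemma 3.2.** *For each profile $v$, there is a right inverse $L_v$ of $H$ such that $\Pi_v=I-L_vH$ is a projection onto $\mathcal N$ and*

$$
\Pi_vW_{\pi[l]}\subseteq\mathcal N_{\pi[l]}\qquad\text{for all $l$ and every $\pi$ with }v^\pi=v. \tag{4}
$$

*Moreover, $\nu(H)\le\binom{n_p}{m}$.*

*Proof.* Scan the blocks in one ordering with profile $v$. Select $v_i$ columns of $H$ from block $i$, keeping the selected columns independent. They form a basis of $\mathbb R^m$, and distinct profiles give distinct bases. Let $L_v\eta$ be the solution of $Hw=\eta$ supported on these columns.

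Now let $\pi$ be any ordering with profile $v$, and let $T=\pi[l]$. The blocks in $T$ contain $\sum_{i\in T}v_i=f(T)$ selected columns, so these span $HW_T$. Thus $L_vHW_T\subseteq W_T$, which gives (4). $\square$

### 3.3 Cascades and unfavourable uncertainties

**Lemma 3.3.** *Assign a level in $\{1,\dots,L\}$ to every state coordinate and every block. Suppose that, in closed loop, each coordinate of $x^+$ and each $z_i$ depends only on states and signals $w_j$ of strictly higher level. Let $\kappa\ge1$ bound the norm of the map $(x,w)\mapsto(x^+,z,c)$. Then the test is passed at any radius $\rho$ with some $P\preceq(2L\kappa^2\rho^2)^LI$.*

*Proof.* Put $\beta=2L\kappa^2\rho^2$ and give level $l$ the weight $\beta^l$, both in $P$ and in the multipliers. Let $\psi_j$ be the part of $(x,w)$ at level $j$. Counting $c$ as level zero, the left side of (3) is at most

$$
\kappa^2\sum_{l\ge0}\beta^l\sum_{j>l}|\psi_j|^2\le\frac{1}{2\rho^2}\sum_j\beta^j|\psi_j|^2 .
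$$

This is smaller than the right side. $\square$

We may change state coordinates, and multiply a pair $(z_i,w_i)$ by a common nonzero factor, before applying this lemma. Such changes are absorbed in $P$ and $\Lambda_i$, and preserve $x_0^TPx_0$.

**Lemma 3.4.** *Let $D_z^w=0$ and $D_z^u=0$. Suppose that a part of the state satisfies $\xi^+=g(Ow+u')$, where $g>0$ and $u'$ is a part of the input. For a controller with feed-through $K_w$, put $\Gamma=O-K_w'H$, where $K_w'$ consists of the rows for $u'$. At any time and for any $i$, some admissible $\Delta$, zero outside block $i$, gives*

$$
|\xi^+|\ge g\,\|\Gamma E_i\|\,|z_i| .
$$

*Proof.* Let $e$ be a unit vector attaining $\|\Gamma E_i\|$. Both signals $w=\pm|z_i|E_ie$ are produced by contractions in block $i$. We have $\xi^+=g(\phi+\Gamma w)$, with the same $\phi$ for both signs. One of the signs gives the bound. $\square$

## 4. Convex conditions for partially measured uncertainties

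We first construct the LMIs and then prove that their number is minimal. The last two subsections treat repeated blocks and arbitrary algorithms.

### 4.1 Sufficient conditions

Define

$$
G_x=\begin{bmatrix}A\\C_z\\C_c\end{bmatrix},\quad
G_w=\begin{bmatrix}B^w\\D_z^w\\0\end{bmatrix},\quad
G_u=\begin{bmatrix}B^u\\D_z^u\\D_c^u\end{bmatrix},\quad
M=\operatorname{diag}(X,\Upsilon_q,I).
$$

For a fixed projection $\Pi$ onto $\mathcal N$, consider the following LMI in $X\succ0$, $\Upsilon_i\succ0$, $Y_x$ and $Y_w$:

$$
\begin{bmatrix}
M-G_w\Pi\Upsilon_p\Pi^TG_w^T&G_xX-G_uY_x&G_w\Upsilon_pH^T-G_uY_w\\
\star&X&0\\
\star&\star&H\Upsilon_pH^T
\end{bmatrix}\succ0. \tag{5}
$$

The gain and cost matrix are recovered by

$$
K_x=Y_xX^{-1},\qquad K_w=Y_w(H\Upsilon_pH^T)^{-1},\qquad P=X^{-1}. \tag{6}
$$

**Theorem 4.1.** *Every solution of (5) gives a pair $(K,P)$ that passes the test at radius one. Conversely, every pair that passes at radius $\gamma$ arises from a solution of (5) in each of the following cases.*

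*(a) The pattern is aligned, $\Pi$ is the orthogonal projector onto $\mathcal N$, and $\gamma=1$.*

*(b) The blocks are non-repeated, $\Pi=\Pi_v$ for a suitable profile $v$, and $\gamma=\max\{1,\max_v\|\Pi_v\|_F\}$.*

*(c) In addition to the blocks being non-repeated, every $p_i=1$. Here $\Pi=\Pi_v$ for a suitable $v$, and $\gamma=\sqrt{1+m(s-m)}$.*

*Proof.* Put $\bar G_x=G_x-G_uK_x$ and $\bar G_w=G_w-G_uK_wH$. Inequality (3) says that

$$
\big\|M^{-1/2}\big[\bar G_xX^{1/2}\ \ \ \rho\,\bar G_w\Upsilon_p^{1/2}\big]\big\|<1 .
$$

Take $\Upsilon=\Upsilon_p$ in Section 3.1 and set $Z=G_w\Upsilon_pH^T-G_uY_w$. Since $H\Sigma=0$, inequality (3) is equivalent to

$$
\bar G_xX\bar G_x^T+\rho^2\big(G_w\Sigma G_w^T+Z\Omega^{-1}Z^T\big)\prec M. \tag{7}
$$

By a Schur complement, (5) is (7) with $\rho=1$ and with $\Sigma$ replaced by $\Pi\Upsilon_p\Pi^T$. Lemma 3.1 gives the first assertion. It also reduces the converse to finding $\Pi$ with $\|\tilde\Pi\|\le\gamma$.

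(a) The projector commutes with $\Upsilon_p$, so $\|\tilde\Pi\|\le1$.

(b) The $\Upsilon_i$ are scalars. Let $\pi$ list them in nonincreasing order, and take $v=v^\pi$. By (4), block $(i,j)$ of $\Pi_v$ vanishes unless $\Upsilon_i\ge\Upsilon_j$. Passing to $\tilde\Pi_v$ multiplies this block by $\sqrt{\Upsilon_j/\Upsilon_i}\le1$. Hence $\|\tilde\Pi_v\|\le\|\Pi_v\|_F$.

(c) Choose the column basis of $H\Upsilon_p^{1/2}$ with largest absolute determinant, and list it first. Then

$$
\tilde\Pi_v=\begin{bmatrix}0&-F\\0&I\end{bmatrix},\qquad F\in\mathbb R^{m\times(s-m)}.
$$

Cramer's rule gives $|F_{ij}|\le1$. Thus $\|\tilde\Pi_v\|^2\le1+m(s-m)$. $\square$

The choice in (c) is the maximal volume argument of Goreinov, Tyrtyshnikov and Zamarashkin (1997). Part (b) is related to the uniform bounds on scaled projections of Stewart (1989).

Deleting the cost row and column of (5) leaves a convex set, whose image under (6) is a connected set of robustly stabilizing gains. Theorem 4.1 therefore provides schemes with $\alpha=1$. Their size is one in case (a) and $\nu(H)$ in cases (b) and (c).

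### 4.2 Lower bound for non-repeated blocks

**Theorem 4.2.** *For every pattern with non-repeated blocks, there is a plant with $D_z^w=0$ and $D_z^u=0$, and there are pairwise disjoint closed sets $\mathcal F_v$, one per profile, such that:*

*(i) every robustly stabilizing controller with feed-through $K_w$ has $K_w\in\bigcup_v\mathcal F_v$.*

*Moreover, for each $\rho\ge1$ there is a constant $C$ with the following property. For each $v$ and each $\theta\ge1$, there are an initial state $x_0$ and a stage cost $x^TQx+|u|^2$, with diagonal $Q\succeq I$, such that:*

*(ii) a static gain with $K_w\in\mathcal F_v$ passes the test at radius $\rho$, with $x_0^TPx_0\le C$;*

*(iii) every controller with feed-through outside $\mathcal F_v$ has worst-case cost at least $\theta^2$ from $x_0$.*

*Proof.* Throughout, $S$ and $T$ denote proper subsets of $[s]$.

**The plant.** Put

$$
\mathcal M_T=\sum_{i\notin T}\mathcal N_{T\cup\{i\}},
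$$

and let $O_T$ be the orthogonal projector onto $\mathcal M_T^\perp$. There are finitely many restrictions of an $O_T$ to a space $\mathcal N_U$, with $U\subseteq[s]$. Choose $\epsilon>0$ so that every nonzero restriction has norm greater than $s\epsilon$. Set $g=2s/\epsilon$.

For each $T$ and $i\notin T$, take states $\xi_T,\zeta_{T,i}$ and inputs $u_T,u_{T,i}$, all in $\mathbb R^{n_p}$. Define

$$
\begin{aligned}
\xi_T^+&=g\,(O_Tw+u_T),\\
\zeta_{T,i}^+&=u_{T,i}+\frac1{s-|T|}\Big(\xi_T-\sum_{j\notin T}u_{T,j}\Big),\\
z_i&=(\zeta_{T,i})_{T\not\ni i}.
\end{aligned}\tag{8}
$$

Whatever the input, $\sum_{i\notin T}\zeta_{T,i}^+=\xi_T$. Thus the controller must distribute $\xi_T$ among the blocks outside $T$.

Given $K_w$, put $\Gamma_T=O_T-K_{w,T}H$, where $K_{w,T}$ consists of the rows for $u_T$. Since $\Gamma_T=O_T$ on $\mathcal N$, the choice of $\epsilon$ gives

$$
\|\Gamma_TE_i\|\le\epsilon\ \text{ for all }i\in U\quad\Longrightarrow\quad\mathcal N_U\subseteq\mathcal M_T. \tag{9}
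$$

Define

$$
U(S)=\{i:\ \|\Gamma_TE_i\|\le\epsilon\ \text{ for all }T\supseteq S\}.
$$

This set increases with $S$. Call an ordering $\pi$ *compatible* with $K_w$ if $\pi(l)\in U(\pi[l-1])$ for all $l$. Let $\mathcal F_v$ consist of the matrices $K_w$ that have a compatible ordering with profile $v$. It is a finite union of closed sets.

**Proof of (i).** Build a compatible ordering one element at a time. If this fails, there is a set $S$ with $U(S)\subseteq S$.

Suppose that $|\xi_T|\ge a>0$ at time $k$, for some $T\supseteq S$, and apply $\Delta_k=0$. At time $k+1$, some $i\notin T$ has $|z_i|\ge a/s$. Since $i\notin U(S)$, there is $T'\supseteq S$ with $\|\Gamma_{T'}E_i\|>\epsilon$. Lemma 3.4 then gives

$$
|\xi_{T'}|\ge g\epsilon a/s=2a
$$

at time $k+2$. Starting from $\xi_S\ne0$ and repeating, we obtain an unbounded trajectory. This proves (i).

**The sets are disjoint.** Let $\sigma$ be compatible with $K_w$. Put $S=\sigma[l-1]$, $i=\sigma(l)$ and $j=\sigma(l+1)$, and suppose that $j\in U(S)$. By monotonicity of $U$, exchanging $i$ and $j$ gives another compatible ordering. We show that it has the same profile.

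Monotonicity also gives $S\cup\{i,j\}\subseteq U(S)$. By (9), every $w\in\mathcal N_{S\cup\{i,j\}}$ can be written as

$$
w=\sum_{t\notin S}w^{(t)},\qquad w^{(t)}\in\mathcal N_{S\cup\{t\}}.
$$

For $t\ne i,j$, block $t$ of $w^{(t)}$ equals block $t$ of $w$, which is zero. Hence these terms lie in $\mathcal N_S$, and

$$
\mathcal N_{S\cup\{i,j\}}=\mathcal N_{S\cup\{i\}}+\mathcal N_{S\cup\{j\}}.
$$

The two summands intersect in $\mathcal N_S$. Counting dimensions gives

$$
f(S\cup\{i,j\})+f(S)=f(S\cup\{i\})+f(S\cup\{j\}),
$$

so the exchange preserves the profile.

Now let $\pi$ also be compatible, and let $l$ be the first position where it differs from $\sigma$. Then $\pi(l)\in U(\sigma[l-1])$, and the same holds for every later initial segment of $\sigma$. Exchanges of the above kind therefore move $\pi(l)$ to position $l$. By induction, they transform $\sigma$ into $\pi$. Thus $v^\sigma=v^\pi$, and the sets $\mathcal F_v$ are disjoint.

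**Proof of (ii).** Fix $\pi$ with profile $v$, and put $\ell(T)=\min\{l:\pi(l)\notin T\}$. Use the stage cost

$$
|c|^2=|x|^2+|u|^2+\sum_T\theta^{2\ell(T)+2}|\xi_T|^2.
$$

Choose $x_0$ with $|\zeta_{\emptyset,\pi(l)}|=\theta^{-l}$ for every $l$, and all other states zero. Consider the gain

$$
u_T=-O_TL_vHw,\qquad
u_{T,i}=\begin{cases}\xi_T,&i=\pi(\ell(T)),\\0,&\text{otherwise.}\end{cases}
$$

Then $\zeta_{T,i}^+=u_{T,i}$ and $\xi_T^+=g\,O_T\Pi_vw$. By (4),

$$
\Pi_vW_{\pi[\ell(T)]}\subseteq\mathcal N_{\pi[\ell(T)]}\subseteq\mathcal M_T .
$$

Consequently, $\xi_T^+$ depends only on the $w_{\pi(l)}$ with $l>\ell(T)$. The condition $T\supseteq\pi[l-1]$ is equivalent to $l\le\ell(T)$, so $\pi$ is compatible with this gain.

Assign level $3l-2$ to block $\pi(l)$, level $3l-1$ to each $\zeta_{T,\pi(l)}$, and level $3\ell(T)$ to $\xi_T$. The dependence hypothesis of Lemma 3.3 holds.

Multiply $\zeta_{T,\pi(l)}$, $z_{\pi(l)}$ and $w_{\pi(l)}$ by $\theta^l$, and multiply $\xi_T$ by $\theta^{\ell(T)+1}$. In these coordinates, all closed-loop and cost coefficients are bounded independently of $\theta$, and $|x_0|^2=s$. Lemma 3.3 gives (ii).

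**Proof of (iii).** If $K_w\notin\mathcal F_v$, then $\pi$ is not compatible with it. Hence $\|\Gamma_TE_{\pi(l)}\|>\epsilon$ for some $T$ and some $l\le\ell(T)$. Lemma 3.4 at time zero gives $|\xi_T|\ge g\epsilon\theta^{-l}\ge\theta^{-l}$ at time one. The cost of that step is at least $\theta^{2\ell(T)+2-2l}\ge\theta^2$. $\square$

We can now state the main result.

**Theorem 4.3.** *For a pattern with non-repeated blocks, the least size of a scheme with finite conservatism is $\nu(H)$.*

*Proof.* Theorem 4.1(b) gives the upper bound. For the lower bound, apply a scheme to plant (8). By Theorem 4.2(i), the feed-throughs of each connected set lie in a single $\mathcal F_v$. If there are fewer than $\nu(H)$ sets, some $\mathcal F_v$ is missed. Parts (ii) and (iii), with $\rho=\gamma$ and $\theta^2>\alpha C$, contradict finite conservatism. $\square$

**Remark 2.** The argument uses only the feed-through of the controller. It therefore applies to schemes of dynamic linear controllers. In particular, for plant (8), the robustly stabilizing linear time-invariant controllers of any fixed order have at least $\nu(H)$ connected components.

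### 4.3 Scalar uncertainties

Plant (8) has exponentially many states and blocks with large input dimension. When every $p_i=1$, a small plant with $1\times1$ blocks is enough.

**Theorem 4.4.** *Suppose that $r_i=p_i=1$ for all $i$. There is a family of plants indexed by $g\ge g_0$, with $s+1$ states and $1\times1$ blocks, for which conclusions (i)–(iii) of Theorem 4.2 hold with $\theta=\epsilon g$. Here $g_0$ and $\epsilon>0$ depend only on $H$, and $C$ is independent of $g$. The stage cost is always $|x|^2+|u|^2$, and only the initial state depends on $v$.*

*Proof.* Identify profiles with column bases $\mathcal B\subseteq[s]$. Choose $h\in\mathbb R^m$ outside every proper subspace spanned by columns of $H$. Choose $b\in\mathbb R^s$ not orthogonal to any nonzero $\mathcal N_U$. Both choices avoid finitely many proper subspaces. The plant is

$$
\xi^+=g\,(b^Tw+u^0),\qquad
\zeta^+=H^\dagger h\,\xi+(I-H^\dagger H)u^1,\qquad z=\zeta, \tag{10}
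$$

where $H^\dagger$ is the pseudoinverse. Every input gives $H\zeta^+=h\xi$.

If the columns in $U$ do not span $\mathbb R^m$, some linear functional vanishes on them and equals one at $h$. Hence there is $\eta>0$ such that, for all these sets $U$,

$$
\max_{i\notin U}|\zeta_i^+|\ge\eta|\xi| .
$$

Choose $\epsilon>0$ so that every nonzero $\mathcal N_U$ contains a vector with $|b^Tw|>\epsilon\sum_i|w_i|$. Put $g_0=\max\{1,2/(\epsilon\eta)\}$.

Let $\Gamma=b^T-K_{w,0}H$, where $K_{w,0}$ is the row for $u^0$, and define

$$
U=\{i:|\Gamma_i|\le\epsilon\},\qquad\mathcal F_{\mathcal B}=\{K_w:\mathcal B\subseteq U\}.
$$

The columns in $U$ are independent, because $\Gamma=b^T$ on $\mathcal N$. The closed sets $\mathcal F_{\mathcal B}$ are therefore disjoint. If $U$ does not span, Lemma 3.4 gives uncertainties with $|\xi_{k+2}|\ge g\epsilon\eta|\xi_k|\ge2|\xi_k|$ at every even $k$. This proves (i).

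For a basis $\mathcal B$, start from $\xi=0$ and from $\zeta$ equal to the indicator vector of $\mathcal B$. If $K_w\notin\mathcal F_{\mathcal B}$, Lemma 3.4 gives $|\xi|\ge\epsilon g$ at time one. This proves (iii).

For (ii), take $u^0=-b^TL_{\mathcal B}Hw$ and $u^1=L_{\mathcal B}h\,\xi$. Then $\zeta^+=L_{\mathcal B}h\,\xi$ is supported on $\mathcal B$. Also, $\xi^+=g\,b^T\Pi_{\mathcal B}w$ depends only on blocks outside $\mathcal B$. Assign the levels

| Level | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Signals | blocks in $\mathcal B$ | $\zeta_i,\ i\in\mathcal B$ | $\xi$ | other blocks | other $\zeta_i$ |

Multiply $\zeta_i,z_i,w_i$ by $g$ for $i\notin\mathcal B$. All coefficients are now bounded independently of $g$, and $x_0$ is unchanged. Lemma 3.3 completes the proof. $\square$

Letting $g\to\infty$ shows that, for scalar uncertainties, $\nu(H)$ conditions are necessary even when they may depend on the cost weights.

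### 4.4 Repeated blocks

**Theorem 4.5.** *An arbitrary sensor pattern has a scheme of size one with finite conservatism if and only if it is aligned. In that case the single LMI (5) is equivalent to the multiplier test at radius one.*

*Proof.* Theorem 4.1(a) covers aligned patterns.

For the converse, take invertible $V_i\in\mathbb R^{r_i\times r_i}$ and put $V=\operatorname{diag}(V_i\otimes I_{p_i})$. Regard $H'=HV$ as a non-repeated pattern, with blocks $(i,a)$ for $a\in[r_i]$.

Suppose that $\nu(H')=1$ for every choice of the $V_i$. Then $\mathcal N$ is invariant under each map that acts as $F\otimes I_{p_i}$ on block $i$ and as zero elsewhere, with $F$ a rank-one idempotent. Such idempotents span all $r_i\times r_i$ matrices, so the pattern is aligned. A non-aligned pattern therefore has a choice with $\nu(H')\ge2$.

Take the plant of Theorem 4.2 for this $H'$, with signals $w'$ and $z'$. Set $w'=V^{-1}w$, so that $H'w'=Hw$. Give $\Delta_i$ one group of columns for each $a$. Let $\hat z_{i,a}$ equal $z'_{i,a}$ in group $a$ and zero in the other groups, and define

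$$
z_i=(V_i\otimes I)\,(\hat z_{i,a})_{a\in[r_i]} .
$$

Since $(I\otimes\Delta_i)(V_i\otimes I)=(V_i\otimes I)(I\otimes\Delta_i)$, we have $w'_{i,a}=\Delta_i\hat z_{i,a}$. Every uncertainty of the non-repeated plant with at most one nonzero block is thus reproduced. These are the only uncertainties used in parts (i) and (iii).

The multipliers $\lambda_{i,a}$ in part (ii) transfer through

$$
\Lambda_i=V_i^{-T}\operatorname{diag}(\lambda_{i,a})V_i^{-1}.
$$

The proof of Theorem 4.3 now shows that at least $\nu(H')\ge2$ sets are necessary. $\square$

**Theorem 4.6.** *Consider one block with $r_1=2$ and $p_1=1$, and the sensor $H=[1\ \ 0]$. No scheme of finite size has finite conservatism for this pattern.*

*Proof.* For any $n$, take plant (10) with $n$ scalar blocks, sensor $H'=[1\ \cdots\ 1]$, $h=1$ and $b=(1,2,\dots,n)^T$. It has $n$ profiles. Its uncertainty output $w'$ enters only through $H'w'$ and $b^Tw'$.

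Replace these two signals by

$$
w_1=\Delta z^{(1)},\qquad w_2=\Delta z^{(2)},\qquad z^{(1)}=\zeta,\qquad z^{(2)}=\operatorname{diag}(b)\zeta,
$$

where $\Delta\in\mathbb R^{1\times n}$. Choosing $\Delta$ with at most one nonzero entry reproduces the uncertainties used in parts (i) and (iii).

For $\mathcal B=\{j\}$, the gain in part (ii) gives $\xi^+=g(w_2-jw_1)$. Treat

$$
(z^{(1)},\,w_1)\qquad\text{and}\qquad g\,(z^{(2)}-jz^{(1)},\ w_2-jw_1)
$$

as two blocks. Scalar multipliers for them define a valid $2\times2$ multiplier for the repeated block. The second input, $g(z^{(2)}-jz^{(1)})$, does not depend on $\zeta_j$.

Give the two blocks levels 1 and 4, and keep the state levels and state scaling from Theorem 4.4. Lemma 3.3 gives (ii), uniformly in $g$. Hence at least $n$ sets are necessary, and $n$ is arbitrary. $\square$

### 4.5 Arbitrary algorithms

An algorithm could inspect the cost and the initial state before deciding which LMI to solve. The next result also covers such methods. We use the following consequence of the Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001): there is no $\delta>0$ for which satisfiability of CNF formulas with $\ell$ variables and $d$ clauses is decidable in time $2^{(1-\delta)\ell}\operatorname{poly}(\ell,d)$.

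**Theorem 4.7.** *Consider plants with non-repeated blocks, $p_i=1$, $D_z^w=0$, $D_z^u=0$ and stage cost $|x|^2+|u|^2$. Let all dimensions be at most $n$, and all entries be rational with $O(\log n)$ bits. Suppose that one of the following is promised:*

*(A) one static gain passes the test at every radius;*

*(B) no causal controller, even nonlinear and time-varying, is robustly stabilizing.*

*Deciding which holds is NP-hard. For fixed $m\ge3$ and $\varepsilon>0$, it cannot be done in time $O(n^{m-\varepsilon})$ unless SETH fails. It can be done with at most $\binom nm$ LMI feasibility tests.*

*Proof.* In case (A), some LMI of Theorem 4.1(c) is feasible. In case (B), none is. The lower bounds are proved in the Appendix. $\square$

## 5. Examples

### 5.1 Example 1

The second example of Massera et al. (2018) has two scalar blocks and $H=[0\ \ 1]$. This pattern is aligned. LMI (5), with $\Pi=\operatorname{diag}(1,0)$, therefore describes all pairs $(K,P)$ that pass the multiplier test at radius one.

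Changing the sensor to $H=[1\ \ 1]$ gives $\nu(H)=2$. Consider

$$
\xi^+=g(w_1+u^0),\qquad z_1^+=\tfrac12\xi+u^1,\qquad z_2^+=\tfrac12\xi-u^1,\qquad g>4,
$$

and let $u^0$ contain the term $-\kappa(w_1+w_2)$. At least one of $|z_1^+|,|z_2^+|$ is at least $|\xi|/2$. By Lemma 3.4, robust stability requires

$$
|\kappa|<2/g\qquad\text{or}\qquad|1-\kappa|<2/g .
$$

Both intervals contain a gain that is deadbeat for uncertainties of any size. They are $u^0=0$, $u^1=-\xi/2$ and $u^0=-(w_1+w_2)$, $u^1=\xi/2$. No continuous path of robustly stabilizing gains joins them.

### 5.2 Example 2

Theorem 4.3 gives the following counts for non-repeated blocks.

| Sensor pattern | Least number of conditions |
|---|---|
| Selected coordinates of $w$ | $1$ |
| The sum of $s$ scalar outputs | $s$ |
| $m$ sensors of $s$ scalar outputs, with all $m\times m$ minors nonzero | $\binom sm$ |
| Scalar flows on the edges of a connected graph, with net inflow measured at all nodes but one | Number of spanning trees |
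| One sensor per pair of blocks, adding one coordinate of each, with every coordinate used once | $s!$ |

In the last row, $v^\pi_{\pi(l)}=s-l$, so all orderings have different profiles. Taking $m=\lfloor s/2\rfloor$ in the third row, Theorem 4.4 gives plants of order $s+1$ that require $\binom{s}{\lfloor s/2\rfloor}$ conditions.

## 6. Conclusion

For plants with measured state, we have found the limit of the single-LMI approach to GCC with measured uncertainty outputs. One condition achieves finite conservatism exactly for aligned sensors, and it can then reproduce the multiplier test without loss. For non-repeated blocks, the required number of conditions is $\nu(H)$.

Three questions remain open. We have not shown that the radius factors in Theorem 4.1(b) and (c) are optimal. The count may be smaller when the input dimensions of vector-output blocks are prescribed. Finally, for non-aligned repeated blocks, we have proved that the count is at least two and can be infinite, but have not determined it for every pattern.

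## Appendix. Proof of the lower bounds in Theorem 4.7

We split the variables of a formula into groups, as Pătraşcu and Williams (2010) do for dominating sets.

**Construction.** Take a CNF formula with $\ell\ge m$ variables and $d$ nonempty clauses. Divide the variables into $m$ nonempty groups of size at most $\lceil\ell/m\rceil$. Create one block for each assignment to each group, and number the blocks $1,\dots,s$. Thus $s\le m2^{\lceil\ell/m\rceil}$. Sensor $a$ measures the sum of the scalar outputs $w_i$ belonging to group $a$.

For a clause $t$, let $A_t\ne\emptyset$ be the set of blocks whose partial assignments satisfy it. Use the scalar states

$$
\xi^+=2s\Big(\sum_{i=1}^s i\,w_i+u^0\Big),\qquad
\zeta_{t,i}^+=u_{t,i}+\frac1{|A_t|}\Big(\xi-\sum_{j\in A_t}u_{t,j}\Big)\quad(i\in A_t).
$$

Let $z_i$ collect the states $\zeta_{t,i}$, with $z_i=0$ if there are none. All dimensions are at most $n=O(ds)$, and all entries have $O(\log n)$ bits.

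**A satisfiable formula gives (A).** A satisfying assignment selects one block $i_a$ from each group. The set $\mathcal B=\{i_1,\dots,i_m\}$ meets every $A_t$. Put

$$
u^0=-\sum_a i_a\,(Hw)_a .
$$

For each clause, set $u_{t,i}=\xi$ for one $i\in\mathcal B\cap A_t$, and set its other inputs to zero. Then $\xi^+$ depends only on blocks outside $\mathcal B$, and $\xi$ feeds only blocks in $\mathcal B$. Lemma 3.3 applies at every radius, with the five levels used in Theorem 4.4.

**An unsatisfiable formula gives (B).** Fix any causal controller. Suppose that $|\xi_k|=\mu>0$, and apply $\Delta_k=0$. At time $k+1$, we have $\sum_{i\in A_t}\zeta_{t,i}=\xi_k$ for every clause. The set

$$
U=\{i:|z_i|\ge\mu/s\}
$$

therefore meets every $A_t$. If it contained at most one block from each group, its partial assignments would extend to a satisfying assignment. Hence it contains two distinct blocks $i,j$ from one group.

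Choose $w_i=-w_j=\pm\mu/s$, with all other outputs zero. Both choices are admissible and give $Hw=0$, so the controller produces the same input for both. For one of the signs,

$$
|\xi_{k+2}|\ge2s\,|i-j|\,\mu/s\ge2\mu .
$$

Repeating this step gives an unbounded trajectory.

**Running time.** For $m=\ell$, we have $s=2\ell$. The reduction is then polynomial, which proves NP-hardness.

For fixed $m\ge3$, we may assume $\varepsilon\le1/2$. The plant can be written in time $n^2\operatorname{poly}(\ell,d)$, with $n=O(d\,2^{\ell/m})$. An algorithm running in time $O(n^{m-\varepsilon})$ would decide satisfiability in time $2^{(1-\varepsilon/m)\ell}\operatorname{poly}(\ell,d)$, contradicting SETH. $\square$
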